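# Diminishing Returns Without Self-Correction: A Golden-Ratio Barrier for Model Selection in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection in contextual bandits is costly in general. Krishnamurthy, Propp and Athey (2024) showed that it becomes costless for i.i.d. data when class complexity grows gradually and best-in-class value has diminishing returns. Their algorithm repairs earlier under-exploration with fresh samples from the same distribution. We determine what their conditions are worth when the past cannot be resampled. Suppose diminishing returns hold at every horizon. We show that one covariate shift, at a known time and with a fixed realizable reward model, rules out regret $\tilde O(d^a\sqrt{KT})$ for every $a<(\sqrt5-1)/2\approx0.618$. Here $d$ is the complexity of the simplest realizable class, $K$ is the number of arms and $T$ is the horizon. We give an algorithm that attains this exponent, even against an adaptive adversary and without realizability. Both results follow from a characterization of all attainable regret guarantees, up to logarithmic factors.

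## 1 INTRODUCTION

A contextual bandit algorithm repeatedly observes a context, chooses one of $K$ arms and sees the reward of that arm. If a model class of log-size $d$ is known to contain the true reward model, regret of order $\sqrt{KdT}$ is achievable in $T$ rounds. An analyst usually has several nested classes and does not know which to use. Model selection is called *costless* when this uncertainty changes the regret only by logarithmic factors.

Marinov and Zimmert (2021) showed that costless selection is impossible in general. Keeping the optimal rate for a very small class raises the regret for a larger class from $\sqrt{KdT}$ to about $d\sqrt{KT}$. Krishnamurthy, Propp and Athey (2024), henceforth KPA, found two conditions that avoid this obstacle. Consecutive classes should have comparable complexity, and each increase in complexity should improve the best policy by no more than the previous increase did. A large improvement far up the hierarchy then implies a comparable improvement nearby, where it is cheap to detect.

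Their algorithm, Mod-IGW, has a further ingredient. When it moves to a richer class, its earlier data are too sparse to evaluate that class. It compensates by collecting new data for a few epochs, a step that KPA call *self-correction*. This works because new contexts have the same distribution as old ones.

We ask how far their guarantee extends when that is no longer true. We keep both conditions, and require diminishing returns of the cumulative best-in-class values at every horizon. The optimal exponent of $d$ then lies strictly between $1/2$ and $1$. It is the positive root of $\varphi^2+\varphi=1$:
$$\varphi=\frac{\sqrt5-1}{2}.$$

We also settle a stronger and a weaker way of imposing the condition. The table gives optimal values up to logarithmic factors, with $\kappa$ the ratio of the largest to the smallest complexity. Each guarantee is required for all classes at once.

| Diminishing returns hold on | Best $a$ in $d^a\sqrt{KT}$ | Best $P$ in $P\sqrt{KdT}$, for large $T$ |
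|---|---|---|
| every interval of rounds | $1/2$ | $1$ |
| **every prefix of rounds** | $\boldsymbol{(\sqrt5-1)/2}$ | $\boldsymbol{\kappa^{1/12}}$ |
| the full horizon only | $1$ | $\kappa^{1/4}$ |

The three conditions coincide for i.i.d. data. The middle row is our main result, and it rests on two ideas.

1. We construct instances with two hidden quantities. One is the past performance of a moderately complex policy, and the other is the present performance of a very complex policy. The learner cannot afford to investigate the second without knowing the first. After the shift, it can no longer measure the first.
2. We construct reward forecasts that pass a policy-based accuracy test on every data sequence. They estimate the learner's lead over each policy to within a constant factor, plus an additive error. This error matches what the lower bound can hide.

### 1.1 Related work

Foster et al. (2020b) posed the general model selection problem. Marinov and Zimmert (2021) gave the assumption-free trade-off $\tilde O(\max\{C,d/C\}\sqrt{KT})$, where $C$ is a tuning parameter. Corralling (Agarwal et al., 2017) and adversarial regret balancing (Pacchiano et al., 2022) also give bounds linear in $d$. Better guarantees have been obtained under conditions such as feature diversity (Foster et al., 2019), separation between classes (Ghosh et al., 2021) and diminishing returns (KPA). We know of no earlier upper or lower bound for diminishing returns outside the i.i.d. setting.

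Our lower bound uses two copies of a variant of the planted-coordinate instance of Marinov and Zimmert. Their sharp stochastic bound covers proper algorithms, which choose a policy before seeing the context. We need all algorithms and all $K$, so we analyze the instance by a truncated second moment argument, a standard tool in sparse detection (Ingster et al., 2010). The new step is to link the two copies so that diminishing returns hold at every horizon.

Our algorithm uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) in its log-barrier form (Foster et al., 2020a). Judging a reward model by how well it evaluates policies is KPA's idea. We enforce such accuracy by defensive forecasting (Vovk et al., 2005), applied to doubly robust residuals (Dudík et al., 2011). The resulting property is a form of multiaccuracy (Hébert-Johnson et al., 2018; see Noarov and Roth, 2026, for an online version). Constant-factor comparisons between estimated and true regret appear for i.i.d. data in Agarwal et al. (2014). Paying for exploration with negative regret is familiar from Agarwal et al. (2017).

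### 1.2 Preliminaries

Let $K,T\ge2$. In round $t\in[T]$, nature draws a context $x_t$ and rewards $r_t\in[0,1]^K$ from a distribution $D_t$. The learner sees $x_t$, draws $a_t\sim p_t(\cdot\mid x_t)$ and observes $r_t(a_t)$. We write $R_t(\pi)$ for the expected reward of a possibly randomized policy $\pi$ under $D_t$. In our upper bounds, $D_t$ may depend arbitrarily on earlier rounds.

Our lower bounds need only *one-shift instances*. In such an instance $T$ is even, rounds are independent, and $\mathbb E[r_t(a)\mid x_t=x]=f^*(x,a)$ for a fixed $f^*$. Contexts have law $\mathcal D_1$ for $t\le T/2$ and law $\mathcal D_2$ afterwards. The learner may know both laws and the time of the shift.

The learner is given finite model classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ and complexities $d_i\ge\ln|\mathcal F_i|$. Let $\pi_f$ be the greedy policy of a model $f$, with ties broken toward the smallest arm, and let $\Pi_i=\{\pi_f:f\in\mathcal F_i\}$. We set $d_0=0$ and assume throughout that
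$$d_1\ge128\ln T,\qquad Kd_M\le T.$$
The first inequality absorbs confidence terms into the complexities. The second excludes classes whose benchmark $\sqrt{Kd_iT}$ is trivial.

**Assumption 1 (Gradual growth).** For some $\omega\ge2$, we have $2d_i\le d_{i+1}\le\omega d_i$ for all $i<M$.

In particular $M\le\log_2T$. We use $\tilde O$ and $\tilde\Omega$ to hide powers of $\log T$, and we regard $\omega$ as a constant when discussing exponents.

For an interval $I$ of rounds, define
$$V_i(I)=\max_{\pi\in\Pi_i}\sum_{t\in I}R_t(\pi),\qquad \mathrm{Reg}_i(I)=V_i(I)-\sum_{t\in I}R_t(p_t).$$
If $f^*\in\mathcal F_i$, then $\mathrm{Reg}_i([T])$ is the usual cumulative regret. Let $i^+$ be the largest index with $d_{i^+}\le\omega d_i$, and put $\Delta_i(I)=V_{i^+}(I)-V_i(I)$. We say that $I$ has *diminishing returns* if $\Delta_i(I)$ is non-increasing in $i$.

**Assumption 2 (Diminishing returns at every horizon).** Almost surely, every prefix $[t]$, $t\le T$, has diminishing returns.

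For i.i.d. data this is KPA's Assumption 3. For finite classes with smallest realizable index $i^*$, their Theorem 1 gives regret
$$\tilde O\Big(\omega^2Kd_{i^*-1}/\beta_{i^*-1}^2+\sqrt{Kd_{i^*}T}\Big),\tag{1}$$
where $\beta_i=(V_M([T])-V_i([T]))/T$ is the bias of class $i$, and $\beta_0=1$.

## 2 FORECASTING ORACLE

Our algorithm has one subroutine, which forecasts the reward vector at the current context. Fix $\gamma\ge K$. For $y\in[0,1]^K$, define
$$g_y(a)=\max_b y(b)-y(a),\qquad p_y(a)=\frac1{\lambda+\gamma g_y(a)},$$
where $\lambda\in[1,K]$ makes $p_y$ a probability vector.

The oracle receives $\gamma$, a context $x$, and weights $w(\pi,s)\ge0$ for $\pi\in\Pi_M$ and $s\in\{-1,1\}$. With $e_a$ the $a$-th basis vector, it returns $y\in[0,1]^K$ such that
$$\sum_{\pi,s}w(\pi,s)\,s\,\langle e_{\pi(x)}-p_y,\;r-y\rangle\le0\qquad\text{for all }r\in[0,1]^K.\tag{2}$$
Such a $y$ always exists (Lemma 2), so the oracle adds no assumption. We make no claim of computational efficiency.

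One can view $(\pi,s)$ as a bettor with wealth $w(\pi,s)$. It bets that the forecast misjudges, in direction $s$, the advantage of $\pi$ over the learner. Condition (2) prevents the bettors' total wealth from growing in expectation. The outcome of the bet in round $t$ is
$$Y_t(\pi)=\Big(\frac{\mathbf 1\{a_t=\pi(x_t)\}}{p_t(a_t)}-1\Big)\big(r_t(a_t)-y_t(a_t)\big),$$
where $p_t(a)$ abbreviates $p_t(a\mid x_t)$. The initial wealth is $q(\pi,s)=1/(2M|\Pi_i|)$, where $\Pi_i$ is the first class containing $\pi$. These values sum to at most one.

## 3 ALGORITHM

Algorithm 1, Def-IGW, takes a target regret $E_i$ for each class. It runs in stages, and stage $j$ explores as much as the target $E_j$ permits. It does not need to know $\omega$.

> **Algorithm 1: Def-IGW (Defensive Inverse Gap Weighting)**
>
> **Input:** horizon $T$ and targets $0<E_1\le\dots\le E_M\le T$.
>
> Set $\gamma_j=KT/E_j$ and, for $j<M$, $H_j=4E_{j+1}+32M\gamma_1d_j$. Initialize $j=1$, $w=q$ and $G\equiv0$.
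>
> For $t=1,\dots,T$:
> 1. While $j<M$ and $\min_{\pi\in\Pi_j}G(\pi)\ge H_j$, set $j\leftarrow j+1$ and $w\leftarrow q$.
> 2. Observe $x_t$ and obtain $y_t$ from (2) with $\gamma=\gamma_j$. Let $g_t=g_{y_t}$ and $p_t=p_{y_t}$.
> 3. Draw $a_t\sim p_t$ and observe $r_t(a_t)$.
> 4. For all $\pi,s$, multiply $w(\pi,s)$ by $1+sY_t(\pi)/(4\gamma_j)$.
> 5. For all $\pi$, add $g_t(\pi(x_t))$ to $G(\pi)$.

### 3.1 Misspecification Test

Define the learner's lead over $\pi$ on an interval $I$, and its forecast, by
$$\mathrm{Lead}_I(\pi)=\sum_{t\in I}\big(R_t(p_t)-R_t(\pi)\big),\qquad G_I(\pi)=\sum_{t\in I}g_t(\pi(x_t)).$$
Lemma 3 shows that the lead lies between $G_I/2$ and $3G_I/2$, up to an additive error. Step 1 therefore discards class $j$ only when the learner is well ahead of all its policies. This lead pays for the additional exploration in the next stage. Conversely, as long as the test has not fired, the lead over class $j$ is bounded.

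### 3.2 Under-exploration That Cannot Be Corrected

A learner that spends regret $E$ on exploration can miss a difference of order $KTd/E$ in the value of a class of complexity $d$. While class 1 looks adequate, the learner can spend only $E_1$. Its knowledge of how class $j$ performed in those rounds thus has resolution $KTd_j/E_1$. If those contexts never return, the resolution never improves. This is why $H_j$ involves $\gamma_1$ rather than $\gamma_j$.

Suppose that later data show no benefit in going just beyond class $j$. Class $j$ may be realizable. Alternatively, the class-$j$ policy that now looks optimal may have done badly in the early rounds, and richer classes may be improving on it there. In the second case, diminishing returns allow a further improvement in a distant class $k$. A learner that cannot tell the cases apart can spend only $E_j$, so it misses improvements in class $k$ of order up to $KTd_k/E_j$. Appendix E turns this description into a proof.

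## 4 MAIN RESULT

For targets $0<E_1\le\dots\le E_M\le T$, define
$$\Psi_k(E)=\max_{1\le j\le k}\ \min\Big\{\frac{KTd_j}{E_1},\ \frac{KTd_k}{E_j},\ T\Big\}.$$
Call $E$ *attainable under one shift* if, for every hierarchy with the given complexities and every pair $\mathcal D_1,\mathcal D_2$, some algorithm has the following property. For each $i$, its expected regret is at most $E_i$ on every one-shift instance that satisfies Assumption 2 and has $f^*\in\mathcal F_i$.

**Theorem 1.**

(a) *Suppose Assumptions 1 and 2 hold, and $E_k\ge\Psi_k(E)$ for all $k$. With probability at least $1-1/T$, Def-IGW satisfies*
$$\mathrm{Reg}_k([t])\le98\,\omega M^2E_k\qquad\text{for all }k\le M,\ t\le T.$$

(b) *Let $d_i=2^{i-1}d_1$ and $\omega\ge2$. If $E$ is attainable under one shift, then*
$$E_k\ge2^{-23}M^{-2}\,\Psi_k(E)\qquad\text{for all }k\le M.$$

The first two terms in $\Psi_k$ are the two resolutions from Section 3.2. An improvement smaller than both can go unnoticed, and part (a) shows that there is no other obstruction.

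The two parts match. If $E$ is attainable under one shift, then $E'_i=\min\{T,2^{23}M^2E_i\}$ satisfies $E'_k\ge\Psi_k(E)\ge\Psi_k(E')$. So Def-IGW attains $E$ up to a factor $O(\omega M^4)$, even with adversarial data. Since part (a) holds for every class, it also gives the bias-variance bound $\min_k\{\beta_kT+\tilde O(E_k)\}$ on the regret to $\Pi_M$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

(a) *Def-IGW can attain $\mathrm{Reg}_k([T])=O(\omega M^2d_k^{\varphi}\sqrt{KT})$ for all $k$. For $a<\varphi$, regret $\tilde O(d_k^a\sqrt{KT})$ is not in general attainable under one shift, even with $K=\omega=2$.*

(b) *Let $\kappa=d_M/d_1$. Def-IGW can attain $\mathrm{Reg}_k([T])=O(\omega M^2\kappa^{1/12}\sqrt{Kd_kT})$ for all $k$. If $d_i=2^{i-1}d_1$ and $T\ge Kd_M\kappa^{1/6}$, then attaining $P\sqrt{Kd_kT}$ under one shift requires $P=\Omega(\kappa^{1/12}/M^2)$.*

The lower bound survives KPA's burn-in term. It also rules out the weaker rates requested by Foster et al. (2020b).

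**Corollary 2.** *On one-shift instances satisfying Assumptions 1 and 2 with $K=\omega=2$, no algorithm guarantees expected regret (1). No algorithm guarantees $\tilde O(T^\alpha d_{i^*}^{1-\alpha})$ for any fixed $\alpha\in[1/2,1)$.*

The difficulty comes from the order of the contexts. If they were drawn i.i.d. from $(\mathcal D_1+\mathcal D_2)/2$, our hard instances would have the same best-in-class values at time $T$, and (1) would apply.

Our last result gives the other two rows of the table.

**Theorem 2.**

(a) *Suppose Assumption 1 holds and every interval has diminishing returns. With probability at least $1-1/T$, a variant of Def-IGW has $\mathrm{Reg}_k([T])=O(\omega\sqrt{Kd_kT})$ for all $k$.*

(b) *Let $d_i=2^{i-1}d_1$, and require diminishing returns only on $[T]$. Then every $E$ attainable under one shift satisfies $E_k\ge2^{-23}M^{-2}\min\{KTd_k/E_1,T\}$ for all $k$.*

Part (a) is optimal by Theorem 1(b) with $M=1$. Part (b) matches the assumption-free upper bound of Marinov and Zimmert, which is also the case $j=0$ of Lemma 4 with equal targets.

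## 5 CONCLUSION

Diminishing returns make model selection costless when a learner can repair its earlier under-exploration, or can safely ignore the earlier rounds. When the condition holds only cumulatively, it lowers the optimal exponent of class complexity from $1$ to $(\sqrt5-1)/2$ and no further. One announced covariate shift is then as hard as an adaptive adversary. We have not optimized the logarithmic factors or the dependence on $\omega$. Whether an oracle-efficient algorithm attains the same trade-off remains open.

## A ADDITIONAL PRELIMINARIES

**Proof outline:** Appendix B proves that the forecasts are accurate, and Appendix C bounds the regret of Def-IGW. Appendix D shows that a planted policy is hard to detect. Appendix E combines two planted policies into the hard instances. Appendix F proves Theorem 1 and its corollaries, and Appendix G proves Theorem 2.

Assumption 1 gives $i^+\ge i+1$ for $i<M$. Hence, on any interval with diminishing returns and for $j\le k$,
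$$V_k(I)-V_j(I)\le\sum_{i=j}^{k-1}\Delta_i(I)\le(k-j)\Delta_j(I).\tag{3}$$

**Lemma 1.** *The vector $p_y$ is well defined and continuous in $y$. It satisfies $1/p_y(a)\le K+\gamma g_y(a)$ and $0\le\langle p_y,g_y\rangle\le K/\gamma$.*

*Proof.* The sum $\sum_a(\lambda+\gamma g_y(a))^{-1}$ is jointly continuous and strictly decreasing in $\lambda$. It is at least one at $\lambda=1$, since some gap is zero, and at most one at $\lambda=K$. So the normalizing $\lambda$ is unique and continuous in $y$. The bounds follow from $\lambda\le K$ and
$$\lambda+\gamma\langle p_y,g_y\rangle=\sum_ap_y(a)\big(\lambda+\gamma g_y(a)\big)=K.\qquad\blacksquare$$

**Lemma 2.** *Condition (2) has a solution.*

*Proof.* Let $c_y=\sum_{\pi,s}w(\pi,s)s(e_{\pi(x)}-p_y)$. The map that sends $y$ to the Euclidean projection of $y+c_y$ onto $[0,1]^K$ is continuous. By Brouwer's theorem it has a fixed point. At a fixed point, the optimality condition of the projection is $\langle c_y,r-y\rangle\le0$ for all $r\in[0,1]^K$. Taking the lexicographically smallest fixed point makes the choice measurable. ∎

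## B ACCURACY OF THE FORECASTS

**Lemma 3.** *With probability at least $1-1/T$, the following holds for every stage $j$, every initial segment $I$ of that stage, every $i$ and every $\pi\in\Pi_i$:*
$$|\mathrm{Lead}_I(\pi)-G_I(\pi)|\le\tfrac12G_I(\pi)+2E_j|I|/T+16\gamma_jd_i.\tag{4}$$

*Proof.* Condition on the history at the start of stage $j$, and stop all processes when the stage ends. Write $\gamma=\gamma_j\ge K$, $\eta=1/(4\gamma)$ and $\zeta=1/(2MT)$. Let $\mathbb E_t$ be expectation given the past and $(x_t,r_t)$.

Fix $\pi$, and put $\nu_t=1/p_t(\pi(x_t))$. Lemma 1 gives $\nu_t\le2\gamma$, and
$$\mu_t:=\mathbb E_tY_t(\pi)=\langle e_{\pi(x_t)}-p_t,r_t-y_t\rangle,\qquad \mathbb E_tY_t(\pi)^2\le\nu_t-1,\qquad|\eta Y_t(\pi)|\le\tfrac12.$$
By (2), the total weight is a nonnegative supermartingale that starts at a value at most one. By Ville's inequality, with probability at least $1-\zeta$,
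$$\prod_{t\in I}(1+s\eta Y_t(\pi))\le\frac1{q(\pi,s)\zeta}\qquad\text{for all }I,\pi,s.\tag{5}$$

Next define
$$Z_t=g_t(\pi(x_t))-\langle p_t,g_t\rangle-\big(R_t(p_t)-R_t(\pi)\big).$$
Then $\mu_t-Z_t$ equals $\langle e_{\pi(x_t)}-p_t,r_t\rangle\in[-1,1]$ minus its mean given the past. Put
$$Q_t=\frac{\exp(s\eta Z_t-2\eta^2\nu_t)}{1+s\eta Y_t(\pi)}.$$
For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Therefore
$$\mathbb E_tQ_t\le\exp\big(s\eta Z_t-2\eta^2\nu_t-s\eta\mu_t+2\eta^2(\nu_t-1)\big)=\exp\big(s\eta(Z_t-\mu_t)-2\eta^2\big).$$
By Hoeffding's lemma, $Q_t$ has mean at most one given the past. Ville's inequality and a union bound show that, with probability at least $1-\zeta$, we have $\prod_{t\in I}Q_t\le1/(q(\pi,s)\zeta)$ for all $I,\pi,s$.

Multiply this bound by (5), take logarithms and use both signs:
$$\Big|\sum_{t\in I}Z_t\Big|\le2\eta\sum_{t\in I}\nu_t+\frac2\eta\ln\frac1{q(\pi,s)\zeta}\le\frac{K|I|}{2\gamma}+\frac12G_I(\pi)+16\gamma d_i.$$
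The last step uses Lemma 1 and $\ln(1/(q\zeta))\le d_i+\ln(4M^2T)\le2d_i$.

Finally, $G_I(\pi)-\mathrm{Lead}_I(\pi)=\sum_{t\in I}(Z_t+\langle p_t,g_t\rangle)$ and $0\le\langle p_t,g_t\rangle\le K/\gamma=E_j/T$. This gives (4). The total failure probability over all stages is at most $2M\zeta=1/T$. ∎

Suppose $I$ begins at the first round of a stage, and all its rounds lie in stages $h,\dots,J$. Summing (4) over these stages gives, for $\pi\in\Pi_i$,
$$|\mathrm{Lead}_I(\pi)-G_I(\pi)|\le\tfrac12G_I(\pi)+2E_J+16M\gamma_hd_i.\tag{6}$$
Since $G_I\ge0$, it follows that
$$\mathrm{Reg}_i(I)\le2E_J+16M\gamma_hd_i.\tag{7}$$

## C REGRET OF DEF-IGW

**Lemma 4.** *Suppose Assumptions 1 and 2 and the event of Lemma 3 hold. For all $t\le T$ and $0\le j<k\le M$,*
$$\mathrm{Reg}_k([t])\le49M\Big(E_k+\omega M\frac{KTd_j}{E_1}+\frac{KTd_k}{E_{j+1}}\Big).$$
*The case $j=0$ does not need Assumption 2.*

*Proof.* Let $J$ be the stage of round $t$.

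**Case 1: $J>k$.** The test has discarded class $J-1$, and $G$ never decreases. So $G_{[t]}(\pi)\ge H_{J-1}$ for all $\pi\in\Pi_{J-1}\supseteq\Pi_k$. By (6),
$$\mathrm{Lead}_{[t]}(\pi)\ge\tfrac12H_{J-1}-2E_J-16M\gamma_1d_{J-1}=0.$$
Hence $\mathrm{Reg}_k([t])\le0$.

**Case 2: $J\le k$.** For $j=0$ the claim follows from (7). Let $j\ge1$, and let $\tau\le t$ be the last round played in a stage at most $j$. Call that stage $j'$.

The test did not discard class $j'$ at the start of round $\tau$. Since $\Pi_{j'}\subseteq\Pi_j$ and $H_{j'}\le H_j$, some $\pi\in\Pi_j$ has $G_{[\tau]}(\pi)\le H_j+1$. Therefore
$$
\begin{aligned}
\Delta_j([\tau])&=\mathrm{Reg}_{j^+}([\tau])-\mathrm{Reg}_j([\tau])\le\mathrm{Reg}_{j^+}([\tau])+\mathrm{Lead}_{[\tau]}(\pi)\\
&\overset{(i)}\le\big(2E_j+16\omega M\gamma_1d_j\big)+\big(\tfrac32(H_j+1)+2E_j+16M\gamma_1d_j\big)\\
&\overset{(ii)}\le10E_k+49\,\omega M\gamma_1d_j=:\Gamma.
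\end{aligned}
$$
Here (i) uses (6), (7) and $d_{j^+}\le\omega d_j$. Step (ii) uses the definition of $H_j$, together with $E_{j+1}\le E_k$ and $\omega\ge2$.

By (7), $\mathrm{Reg}_j([\tau])\le\Gamma$. Assumption 2 and (3) then give $\mathrm{Reg}_k([\tau])\le(k-j+1)\Gamma\le M\Gamma$.

The rounds in $(\tau,t]$, if any, lie in stages $j+1,\dots,k$. By (7), $\mathrm{Reg}_k((\tau,t])\le2E_k+16M\gamma_{j+1}d_k$. Regret is subadditive over adjacent intervals, so adding the two bounds proves the lemma. ∎

## D HIDING A PLANTED POLICY

Call arm $K$ *safe* and the other arms *risky*. A *block* is a set of contexts of the form $[K]^N$. A *probe* is a round in which the context is in the block and the learner plays a risky arm. For $a<K$ and $c\in[K]$, put
$$\chi(a,c)=\frac{K\,\mathbf 1\{a=c\}-1}{K-1}.$$
For uniform $c$, this has mean zero and variance $1/(K-1)$. Checking its two values also gives
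$$\chi^2=\frac1{K-1}+\frac{K-2}{K-1}\,\chi.\tag{8}$$

Consider environments with independent contexts and Bernoulli rewards. They share their context laws, and a context $z$ in the block is conditionally uniform. They differ only in the means of risky arms on the block. These means are $\mu$ in environment $0$, and $\mu+b\chi(a,z_\theta)$ in environment $\theta\in[N]$. Fix any learner, and let $P_0$ and $P_\theta$ be the laws of the interaction, including the learner's random seed.

**Lemma 5.** *Let $\mu\in[3/8,1/2]$, $0<b\le1/4$, $T\ge3$, $d\ge128\ln T$ and $N=\lceil e^{d/2}\rceil$. Suppose $b^2n\le Kd/640$. If at most $n$ probes occur on an event $\mathcal E$, then*
$$\Big|\frac1N\sum_\theta P_\theta(\mathcal E)-P_0(\mathcal E)\Big|\le\frac18.$$

*Proof.* Modify the learner to play safe whenever a probe would exceed the limit $n$. In each environment, the original probability of $\mathcal E$ equals the modified probability that $\mathcal E$ occurs and no action is replaced. It therefore suffices to bound the total variation distance for a learner that always makes at most $n$ probes.

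Let $J_t$ indicate a probe, and let $\xi_t=(r_t(a_t)-\mu)/(\mu(1-\mu))$. On a probe under $P_0$, the variable $\xi_t$ has conditional mean zero and variance at most $5$. The likelihood ratio is
$$L_t(\theta)=\prod_{u\le t}\big(1+J_u\,b\,\chi(a_u,z_{u,\theta})\,\xi_u\big).$$
Let $\sigma_\theta$ be the first $t$ with $L_t(\theta)\ge\sqrt N$. Let $\tilde P_\theta$ have density $L_{T\wedge\sigma_\theta}(\theta)$ with respect to $P_0$. It agrees with $P_\theta$ up to time $\sigma_\theta$, so
$$\mathrm{TV}(P_\theta,\tilde P_\theta)\le s_\theta:=\tilde P_\theta(\sigma_\theta\le T).\tag{9}$$

**Part 1: choosing contexts and arms helps little.** Define
$$W_t(\theta)=\tfrac1NL_{t-1}(\theta)\mathbf 1\{\sigma_\theta\ge t\},\qquad U_t(a)=\sum_\theta W_t(\theta)\chi(a,z_{t,\theta}),$$
with $U_t=0$ outside the block and at the safe arm. The weights are determined by the past. They satisfy $W_t(\theta)\le N^{-1/2}$ and $\mathbb E_0\sum_\theta W_t(\theta)\le1$. Since the coordinates of $z_t$ are independent,
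$$\mathbb E_0\,U_t(a_t)^2\le\sum_{a<K}\mathbb E_0\,U_t(a)^2\le\mathbb E_0\sum_\theta W_t(\theta)^2\le N^{-1/2}.\tag{10}$$
Note also that $N^{1/4}\ge T^{16}$, so $TN^{-1/4}\le1/32$.

**Part 2: the stopped mixture is close to $P_0$.** The process $N^{-1}\sum_\theta L_{t\wedge\sigma_\theta}(\theta)$ is a $P_0$-martingale with increments $J_tb\xi_tU_t(a_t)$. By (10), its variance at time $T$ is at most $5b^2TN^{-1/2}\le32^{-2}$. Hence
$$\mathrm{TV}\Big(\frac1N\sum_\theta\tilde P_\theta,\ P_0\Big)\le\frac1{32}.\tag{11}$$

**Part 3: stopping is rare.** We have
$$
\begin{aligned}
\frac1N\sum_\theta\mathrm{KL}(\tilde P_\theta\|P_0)&\overset{(i)}\le5b^2\sum_t\mathbb E_0\Big[J_t\sum_\theta W_t(\theta)\chi(a_t,z_{t,\theta})^2\Big]\\
&\overset{(ii)}\le5b^2\Big(\frac n{K-1}+\sum_t\mathbb E_0|U_t(a_t)|\Big)\overset{(iii)}\le\frac d{64}+\frac5{512}.
\end{aligned}
$$
Step (i) uses the chain rule, the Bernoulli bound $\mathrm{kl}(p,\mu)\le(p-\mu)^2/(\mu(1-\mu))$ and a change of measure. Step (ii) uses (8) and $\sum_t\mathbb E_0[J_tL_{t-1}(\theta)]=\mathbb E_\theta\sum_tJ_t\le n$. Step (iii) uses (10) and $b^2n\le Kd/640$.

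By Ville's inequality, $P_0(\sigma_\theta\le T)\le N^{-1/2}\le e^{-d/4}$. Data processing then gives $\mathrm{KL}(\tilde P_\theta\|P_0)\ge s_\theta d/4-\ln2$. Thus
$$\frac1N\sum_\theta s_\theta\le\frac1{16}+\frac4d\le\frac3{32}.$$
Combining this with (9) and (11) proves the lemma. ∎

## E THE ONE-SHIFT INSTANCES

Let $d_i=2^{i-1}d_1$. Fix $1\le j\le k\le M$ and $0<\epsilon\le1/(8k^2)$.

### E.1 Construction

The context space is the disjoint union of two blocks, $\mathsf A=[K]^{N_A}$ and $\mathsf B=[K]^{N_B}$, and $k$ further points called *rungs*. Here $N_A=\lceil e^{d_j/2}\rceil$ and $N_B=\lceil e^{d_k/2}\rceil$.

The law $\mathcal D_1$ is uniform on $\mathsf A$. The law $\mathcal D_2$ spreads mass $1/2$ uniformly on $\mathsf B$, and gives rung $i$ the mass
$$m_i=k\epsilon\quad(i<j),\qquad m_i=\epsilon\quad(j\le i<k).$$
These masses sum to at most $1/8$. Rung $k$ receives the remaining mass.

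Rewards are Bernoulli. In every model the safe arm has mean $1/2$ everywhere. The following table gives the mean of a risky arm $a$.

| Model | $z\in\mathsf A$ | rung $i$ | $z\in\mathsf B$ |
|---|---|---|---|
| $f_l$, $0\le l<k$ | $\frac12-k\epsilon$ | $\mathbf 1\{i\le l\}$ | $\frac12-\epsilon$ |
| $f^A_\theta$, $\theta\in[N_A]$ | $\frac12-k\epsilon+k\epsilon\chi(a,z_\theta)$ | $\mathbf 1\{i<k\}$ | $\frac12-\epsilon$ |
| $f^B_\theta$, $\theta\in[N_B]$ | $\frac12-k\epsilon$ | $\mathbf 1\{i<k\}$ | $\frac12-\epsilon+2\epsilon\chi(a,z_\theta)$ |

The class $\mathcal F_i$ contains the models $f_l$ with $l\le\min\{i,k-1\}$. It also contains every $f^A_\theta$ if $i\ge j$, and every $f^B_\theta$ if $i\ge k$. Thus $|\mathcal F_i|\le i+1+2\lceil e^{d_i/2}\rceil\le e^{d_i}$.

On $\mathsf A$, the model $f^A_\theta$ gives arm $z_\theta$ mean $1/2$. By our tie-breaking rule, its greedy policy plays $z_\theta$ there.

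### E.2 Diminishing Returns

**Lemma 6.** *If $f^*$ is $f_0$, some $f^A_\theta$ or some $f^B_\theta$, then Assumption 2 holds for every $\omega\ge2$.*

*Proof.* It suffices to show that $V_i-V_{i-1}$ is non-increasing in $i\ge2$ on each prefix. Indeed, $\Delta_i$ is the sum of the next $\lfloor\log_2\omega\rfloor$ of these increments, padded with zeros.

Measure all values relative to always playing safe. On $\mathsf A$ no arm beats the safe arm, so all $V_i$ are zero on prefixes of the first half. Under $f_0$ they are zero on every prefix. Now consider the prefix of length $T/2+n$ with $1\le n\le T/2$. Put $S_i=\frac n2\sum_{l\le i}m_l$. This is the value of $\pi_{f_i}$ under both remaining types of model.

If $f^*=f^A_\theta$, then $V_i=S_i$ for $i<j$. For $i\ge j$ the class is realizable and $V_i=S_{k-1}$. The increments are $nk\epsilon/2$ for $i<j$, then $n(k-j)\epsilon/2$ at $i=j$, and then zero.

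If $f^*=f^B_\theta$, the greedy policy of any $f^A_{\theta'}$ loses reward in the first half. For $j\le i<k$, its value is
$$S_{k-1}-\Big(1-\frac1K\Big)\frac{k\epsilon T}2\le S_{k-1}-\frac{nk\epsilon}2\le S_i.$$
So $V_i=S_i$ for all $i<k$, while $V_i=S_{k-1}+(1-1/K)n\epsilon/2$ for $i\ge k$. The increments are $nk\epsilon/2$ for $i<j$, then $n\epsilon/2$ for $j\le i<k$, then $(1-1/K)n\epsilon/2$ at $i=k$, and then zero. ∎

### E.3 Every Learner Fails on One Instance

**Lemma 7.** *For every learner, at least one of the following holds for its expected regret.*

1. *Under $f_0$, it exceeds $Kd_j/(5120\,k\epsilon)$.*
2. *Under some $f^A_\theta$, it exceeds $\min\{Kd_k/(20480\,\epsilon),\ \epsilon T/256\}$.*
3. *Under some $f^B_\theta$, it is at least $\epsilon T/128$.*

*Proof.* Suppose the first two statements fail. Let $C_A$ and $C_B$ count the probes of the two blocks, and put
$$n_A=\frac{Kd_j}{640k^2\epsilon^2},\qquad n_B=\min\Big\{\frac{Kd_k}{2560\epsilon^2},\frac T{32}\Big\}.$$
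We compare all instances with the law $P$ of the interaction under $f_{k-1}$. We use no regret guarantee under $P$.

**Step 1: block $\mathsf A$ is under-explored.** Under $f_0$, each probe of $\mathsf A$ costs $k\epsilon$, so $\mathbb EC_A\le n_A/8$. The first half of the interaction has the same law under $f_0$ and $f_{k-1}$, and $\mathsf A$ does not occur later. Hence $P(C_A>n_A)\le1/8$.

**Step 2: block $\mathsf B$ is under-explored.** Under each $f^A_\theta$, a probe of $\mathsf B$ costs $\epsilon$, so $\mathbb EC_B\le n_B/8$. Thus $C_B>n_B$ has probability at most $1/8$ under each of these models. They differ from $f_{k-1}$ only on $\mathsf A$. Apply Lemma 5 with $b=k\epsilon$, $d=d_j$ and $n=n_A$ to obtain
$$P(C_A\le n_A,\ C_B>n_B)\le\tfrac18+\tfrac18.$$
With Step 1, this gives $P(C_B\le n_B)\ge5/8$.

**Step 3: the improvement on $\mathsf B$ is missed.** The models $f^B_\theta$ differ from $f_{k-1}$ only on $\mathsf B$. Apply Lemma 5 with $b=2\epsilon$, $d=d_k$ and $n=n_B$. For some $\theta$, the event $C_B\le n_B$ has probability at least $1/2$ under $f^B_\theta$.

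Let $X$ count the rounds whose context $z$ lies in $\mathsf B$ and has $z_\theta\ne K$. It is binomial with mean at least $T/8$. By a Chernoff bound, $X<T/16$ has probability at most $e^{-T/64}\le1/4$, since $T\ge Kd_1>128$. So $X-C_B\ge T/32$ with probability at least $1/4$. Playing safe in a round counted by $X$ costs $\epsilon$. The expected regret is therefore at least $\epsilon T/128$. ∎

## F FINAL REGRET GUARANTEES

*Proof of Theorem 1(a).* The claim is trivial if $E_k=T$. Otherwise, let $j$ be the largest index in $\{0,\dots,k-1\}$ with $KTd_j/E_1\le E_k$. Since $\Psi_k(E)\le E_k<T$,
$$\min\Big\{\frac{KTd_{j+1}}{E_1},\frac{KTd_k}{E_{j+1}}\Big\}\le E_k.$$
If $j+1<k$, the first entry exceeds $E_k$. If $j+1=k$, the first entry is at least the second. In both cases $KTd_k/E_{j+1}\le E_k$. Lemma 4 bounds the regret by $49M(2+\omega M)E_k\le98\omega M^2E_k$. ∎

*Proof of Theorem 1(b).* Fix $j\le k$, and use the construction of Appendix E with
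$$\epsilon=\min\Big\{\frac1{8k^2},\ \frac{Kd_j}{5120\,kE_1},\ \frac{Kd_k}{20480\,E_j}\Big\}.$$
By Lemma 6, the guarantees $E_1$, $E_j$ and $E_k$ apply to $f_0$, $f^A_\theta$ and $f^B_\theta$ respectively. The first alternative of Lemma 7 is impossible by the choice of $\epsilon$. The second implies $E_k\ge E_j>\epsilon T/256$, and the third implies $E_k\ge\epsilon T/128$. So $E_k\ge\epsilon T/256$. Since $256\cdot20480<2^{23}$, maximizing over $j$ proves the claim. ∎

In the remaining proofs all targets are capped at $T$. The condition $E_k\ge\Psi_k(E)$ is automatic when $E_k=T$. Otherwise none of $E_1,\dots,E_k$ is capped.

*Proof of Corollary 1.* (a) Take $E_i=d_i^\varphi\sqrt{KT}$. If $d_j\le d_k^\varphi$, then $KTd_j/E_1\le E_k$. If $d_j>d_k^\varphi$, then
$$KTd_k/E_j\le d_k^{1-\varphi^2}\sqrt{KT}=E_k.$$
So Theorem 1(a) applies.

For the converse we may assume $a\ge0$. Take $K=2$, $d_1=\Theta(\log T)$, $d_j=\Theta(T^{1/2})$ and $d_k=\Theta(T^{(1+a)/2})$. If $E_i=\tilde O(d_i^a\sqrt T)$, then $E_1=\tilde O(d_j)$ and $E_j=\tilde O(d_k)$. Hence $\Psi_k(E)=\tilde\Omega(T)$. But $E_k=\tilde O(T^{(1+a+a^2)/2})$, which contradicts Theorem 1(b) for large $T$ when $a+a^2<1$.

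(b) Take $E_i=P\sqrt{Kd_iT}$, and write $u=d_j/d_1$ and $v=d_k/d_1$. Before capping,
$$\min\Big\{\frac{KTd_j}{E_1},\frac{KTd_k}{E_j}\Big\}=\frac{\sqrt{Kd_1T}}P\min\Big\{u,\frac v{\sqrt u}\Big\}\le\frac{v^{1/6}}P\sqrt{Kd_kT}.$$
So $P=\kappa^{1/12}$ satisfies the hypothesis of Theorem 1(a).

For $k=M$ and $u=\Theta(\kappa^{2/3})$, the inequality is tight up to a constant. Capping the targets only increases $\Psi_M$. Theorem 1(b) therefore gives
$$P=\Omega\Big(M^{-2}\min\Big\{\kappa^{1/6}/P,\ \sqrt{T/(Kd_M)}\Big\}\Big),$$
and the claim follows from $T\ge Kd_M\kappa^{1/6}$. ∎

*Proof of Corollary 2.* Use the construction with $K=2$, $d_1=\Theta(\log T)$, $d_j=\Theta(T^{0.6})$, $d_k=\Theta(T^{0.9})$, $M=k+1$ and $\epsilon=1/(8k^2)=\tilde\Omega(1)$. The three types of instance have $i^*=1$, $j$ and $k$. The values computed in Lemma 6 give $\beta_{i^*-1}\ge\epsilon/8$.

Bound (1) would thus promise regret $\tilde O(T^{0.5})$, $\tilde O(T^{0.8})$ and $\tilde O(T^{0.95})$ on the three types. The corresponding thresholds in Lemma 7 are $\tilde\Omega(T^{0.6})$, $\tilde\Omega(T^{0.9})$ and $\tilde\Omega(T)$. This is a contradiction for large $T$.

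For the second claim, take $d_j=\Theta(T^\alpha)$ and $d_k=\Theta(T^{\alpha(2-\alpha)})$. If $E_i=\tilde O(T^\alpha d_i^{1-\alpha})$, then again $E_1=\tilde O(d_j)$ and $E_j=\tilde O(d_k)$, so $\Psi_k(E)=\tilde\Omega(T)$. But $E_k=\tilde O(T^{1-(1-\alpha)^3})$, which contradicts Theorem 1(b). ∎

## G OTHER FORMS OF DIMINISHING RETURNS

*Proof of Theorem 2(a).* Run Def-IGW with $E_j=\sqrt{Kd_jT}$ and thresholds $H_j=72E_{j+1}$, and reset $G$ to zero whenever the stage changes. Lemma 3 still applies. Let $I_j$ be the set of rounds in stage $j$. Since $\gamma_jd_j=E_j$, for $\pi\in\Pi_i$ we have
$$|\mathrm{Lead}_{I_j}(\pi)-G_{I_j}(\pi)|\le\tfrac12G_{I_j}(\pi)+(2+16d_i/d_j)E_j.$$

Consider a stage $j<k$. Then $\mathrm{Reg}_j(I_j)\le18E_j$ and $\mathrm{Reg}_{j^+}(I_j)\le17\omega E_j$. Some $\pi\in\Pi_j$ has $G_{I_j}(\pi)\le H_j+1$, so $-\mathrm{Reg}_j(I_j)\le\frac32(H_j+1)+18E_j$. Since $E_{j+1}\le\sqrt\omega E_j$, we get $\Delta_j(I_j)=O(\omega E_j)$. By (3),
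$$\mathrm{Reg}_k(I_j)=O\big(\omega(k-j+1)2^{-(k-j)/2}E_k\big).$$
These bounds sum to $O(\omega E_k)$.

For a stage $j\ge k$, we have $\mathrm{Reg}_k(I_j)\le18E_j$. If the test ended that stage, then
$$\mathrm{Reg}_k(I_j)\le18E_j-H_j/2\le-18E_{j+1}.$$
Thus every completed stage from $k$ onward has negative regret. If the final stage is beyond $k$, its regret is cancelled by that of the preceding stage. These stages contribute at most $18E_k$ in total, and subadditivity finishes the proof. ∎

*Proof of Theorem 2(b).* Use the models of Appendix E, but omit block $\mathsf A$ and the models $f^A_\theta$. Take
$$\epsilon=\min\Big\{\frac1{8k^2},\frac{Kd_k}{20480E_1}\Big\}.$$
Let $\mathcal D_1$ be uniform on $\mathsf B$. Let $\mathcal D_2$ give mass $2\epsilon$ to each rung $i<k$, and the remaining mass to rung $k$.

Under $f_0$, all increments $V_i-V_{i-1}$ on $[T]$ are zero. Under $f^B_\theta$ they are $\epsilon T/2$ for $i<k$, then $(1-1/K)\epsilon T/2$ at $i=k$, and then zero. So $[T]$ has diminishing returns in both cases.

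If $E_1>\epsilon T/256$, then $E_k>\epsilon T/256$ as well. Otherwise $\mathbb EC_B\le E_1/\epsilon\le n_B/8$ under $f_0$, with $n_B$ as in Lemma 7. The first half has the same law under $f_0$ and $f_{k-1}$, so $C_B\le n_B$ has probability at least $7/8$ under $f_{k-1}$. Step 3 of Lemma 7 applies unchanged and gives $E_k\ge\epsilon T/128$. In both cases $E_k\ge\epsilon T/256$, which proves the claim. ∎
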